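# Exact marginals from regularized Gaussian belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract** When Gaussian belief propagation (GaBP) converges on a loopy graph it returns the correct means, but generally the wrong precisions, because the potential of each node is carried back to it around the cycles. Node regularization was introduced to restrain this feedback. We ask when it can cancel the feedback altogether, that is, when one tuning parameter per node can be chosen so that the algorithm converges to the exact marginal at every node. For generic weak couplings we answer this question on every graph. Cover as many nodes as possible by disjoint edges and cycles, and let $h$ be the length of the shortest cycle through a node that some optimal cover misses. If $h\ge5$, or there is no such cycle, an exact tuning exists and is unique. If $h=3$ there is none. If $h=4$, an explicit inequality in the couplings decides, and both outcomes occur. We also give a sufficient condition free of the dimension, and positive and negative results for strong couplings. On large grids with weak random couplings, a common tuning parameter gives no leading-order gain in accuracy, whereas one parameter per node removes the leading-order error.

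**Keywords** Belief propagation · Gaussian distributions · Regularization · Exact inference · Matchings

## 1 Introduction

Belief propagation (BP) approximates the marginal of a variable by multiplying the potential of its node with the messages that the node receives. On a tree these messages describe the rest of the graph only, and the product is the true marginal. On a loopy graph they also contain an echo of the node's own potential. For a Gaussian distribution the echo leaves the converged means intact but distorts the precisions.

Kamper et al. (2018) counter the echo by penalizing each node for moving away from its previous posterior mean. The resulting algorithm, slow Gaussian belief propagation (sGaBP), converges to the correct means if the weight $\lambda$ of the penalty is large enough. In their simulations a suitable $\lambda$ also improves the precisions considerably, and they suggest that one parameter per node would do better still.

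In this article we ask whether the echo can be removed completely. With $p$ nodes there are $p$ parameters and $p$ precisions, so a count of equations suggests that it can. The count is misleading, because a parameter acts on the posterior precisions only through the messages. Each node must rely on its neighbours to correct it, and several nodes may depend on too few neighbours. This leads to a matching problem. Nodes that are left unmatched can still be corrected through a much weaker effect, which is strong enough for cycles of length five, borderline for length four and too weak for triangles.

Our main result, Theorem 1, turns this description into a classification of all graphs at generic weak coupling. Theorems 2 and 3 give an explicit sufficient condition and treat stronger couplings. Theorem 4 compares one parameter with many, uniformly in the size of the graph. These results describe what tuning can achieve. They do not provide a cheaper way of inverting a matrix, since the equations for the exact tuning involve the true precisions.

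## 2 Literature review

Weiss and Freeman (2001) proved that the converged means of GaBP are exact. Malioutov et al. (2006) identified the error in the variances, and we use the following of their results. Let the precision matrix be $\mathbf S=\mathbf I-\mathbf R$, where $\mathbf R$ has zero diagonal and $|\mathbf R|$ has spectral radius $\rho(|\mathbf R|)<1$. Give each walk the product of the entries of $\mathbf R$ along it as its weight. Then GaBP converges, and:

1. The marginal variance of node $i$ is the total weight of the closed walks at $i$.
2. The GaBP variance is the total weight of those closed walks at $i$ that reduce to the trivial walk by repeated deletion of backtracking steps $j\to k\to j$.

Exact variances can be recovered by additional computations, such as linear response (Welling and Teh 2004) or feedback message passing (Liu et al. 2012). Johnson et al. (2009) use diagonal loading to force convergence. Kamper et al. (2020) extend sGaBP to multivariate nodes. Watanabe (2026) studies the GaBP variances as algebraic functions of a common diagonal shift. We know of no earlier result on when the precisions of sGaBP can be made exact.

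The closest idea is to choose node parameters so that beliefs agree with linear responses. It appears in the adaptive TAP method (Opper and Winther 2001) and in diagonal consistency for BP (Yasuda and Tanaka 2013; Raymond and Ricci-Tersenghi 2017). The last authors note that existence of solutions is hard to decide. Bouttier et al. (2024) fit node and edge parameters to offset reverberating messages. Wainwright et al. (2003) change the model so that prescribed marginals form a BP fixed point, and Pitkow et al. (2011) show that this fixed point can be unstable for strong correlations. In these schemes a node's belief can be adjusted directly. In sGaBP it cannot, and the obstruction found here persists at arbitrarily weak coupling.

The link between the rank of a zero-diagonal matrix and covers by edges and cycles is classical (Harary 1962; see also Grood et al. 2014). We also borrow the computation behind the Ihara–Bass formula, applied to BP by Watanabe and Fukumizu (2009), and an eigenvalue-counting argument of Lück (1994).

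## 3 Message updates with multiple tuning parameters

Let $\mathbf S:p\times p$ be positive definite with unit diagonal, and let $\boldsymbol b$ be the potential vector. The graph $G$ links $i\ne j$ when $S_{ij}\neq0$, and $\mathcal N_i$ is the set of neighbours of $i$. The marginal precisions are $q_i^*=1/(\mathbf S^{-1})_{ii}$.

For a tuning $\boldsymbol\lambda\in\mathbb R^p$, synchronous sGaBP starts with all messages and means at zero and repeats

$$
q_i^{(n)}=1+\sum_{k\in\mathcal N_i}Q^{(n)}_{ki},\qquad z_i^{(n)}=b_i+\sum_{k\in\mathcal N_i}V^{(n)}_{ki},\qquad \mu_i^{(n)}=\frac{\lambda_i\mu_i^{(n-1)}+z_i^{(n)}}{\lambda_i+q_i^{(n)}},
$$

$$
Q_{ij}^{(n+1)}=\frac{-S_{ij}^2}{\lambda_i+q_i^{(n)}-Q_{ji}^{(n)}},\qquad V_{ij}^{(n+1)}=\frac{Q_{ij}^{(n+1)}}{S_{ij}}\Big(\lambda_i\mu_i^{(n-1)}+z_i^{(n)}-V_{ji}^{(n)}\Big).
$$

This is Algorithm 1 of Kamper et al. (2018) with $\lambda_i$ in place of $\lambda$. The posterior of node $i$ has mean $\mu_i^{(n)}$ and precision $q_i^{(n)}$. Limits are written without superscripts. Once the precision components are at their limits, the map $(\mathbf V^{(n)},\boldsymbol\mu^{(n-1)})\mapsto(\mathbf V^{(n+1)},\boldsymbol\mu^{(n)})$ is affine, and we denote its linear part by $\mathbf L$.

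We call $\boldsymbol\lambda$ *convergent* if:

1. The precision components converge.
2. The limiting denominators $d_i=\lambda_i+q_i$ and $A_{ij}=d_i-Q_{ji}$ are positive, so that the maximizations defining the updates are well posed.
3. $\rho(\mathbf L)<1$.

A convergent tuning is *exact* if $q_i=q_i^*$ for all $i$, and $\mathbf S$ is *tunable* if it has an exact tuning.

Lemma 1 in "Appendix 1" shows that every convergent tuning gives $\boldsymbol\mu=\mathbf S^{-1}\boldsymbol b$ and $z_i=q_i\mu_i$. Hence an exact tuning returns all the true univariate marginals, for every $\boldsymbol b$. It also follows that

$$
\frac{\partial}{\partial b_i}\sum_{k\in\mathcal N_i}V_{ki}=\frac{q_i}{q_i^*}-1 .
$$

The left side measures the echo of node $i$. A convergent tuning is therefore exact precisely when it cancels the echo at every node.

## 4 High-level approach

Fix a graph $G$ without isolated nodes and write $\mathbf S=\mathbf I-\varepsilon\mathbf R$, where $\mathbf R$ is symmetric and supported on the edges of $G$. With $\circ$ denoting the entrywise product, set

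$$
\mathbf W=\mathbf R\circ\mathbf R,\qquad w_i=\sum_jR_{ij}^4,\qquad u_i=\frac1{1+\lambda_i}.
$$

Let $\mathbf P$ be the orthogonal projection onto $\ker\mathbf W$. For a cycle $C$, let $R_C$ be the product of its edge weights. Define the vector $\mathbf c_k$ by

$$
(\mathbf c_k)_i=2\sum_{C\ni i,\ |C|=k}R_C .
$$

If $G$ has girth $g$, the error in the GaBP precisions is about $\varepsilon^g\mathbf c_g$. Tuning changes the precisions by about $-\varepsilon^2\mathbf W(\mathbf u-\mathbf 1)$, so errors in the range of $\mathbf W$ are easily removed. In the directions of $\ker\mathbf W$, tuning acts only at order $\varepsilon^4$. The outcome depends on how the error in those directions compares with $\varepsilon^4$.

The kernel is located by a matching problem. Let $m(G)$ be the largest number of nodes that can be covered by node-disjoint edges and cycles. This is the matching number of the bipartite double cover of $G$ (Lovász and Plummer 1986), so it can be computed in polynomial time. Call a node *exposed* if some optimal cover misses it. The set of exposed nodes is

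$$
D=\{i:\ m(G-i)=m(G)\}.
$$

Let $h$ be the length of the shortest cycle of $G$ that contains an exposed node, with $h=\infty$ if there is none.

We call $\mathbf R$ *nondegenerate* if every principal minor of $\mathbf W$ that is not identically zero, as a polynomial in the edge weights, is nonzero at $\mathbf R$. We call it *generic* if in addition $\mathbf c_g\ne\mathbf 0$ and, when $h<\infty$, $\mathbf P\mathbf c_h\neq\mathbf 0$. Finally, let $\mathbf x=\mathbf x(\mathbf R)$ be defined by

$$
\mathbf x\in\ker\mathbf W,\qquad \mathbf P(\mathbf w\circ\mathbf x+\mathbf c_4)=\mathbf 0. \tag{1}
$$

This linear system has a unique solution because all $w_i$ are positive.

## 5 Exactness analysis

The proofs of the results in this section are given in "Appendix 1".

### 5.1 Weak couplings

Let $\mathrm{Err}(\varepsilon)$ be the infimum of $\|\mathbf q(\boldsymbol\lambda)-\mathbf q^*\|_2$ over all convergent tunings. We write $\asymp$ for equality up to factors bounded away from $0$ and $\infty$ as $\varepsilon\to0$.

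**Theorem 1** *Let $G$ have a cycle and no isolated nodes. Almost every $\mathbf R$ is generic. For generic $\mathbf R$ and all sufficiently small $\varepsilon>0$, the matrix $\mathbf S=\mathbf I-\varepsilon\mathbf R$ has the following properties.*

1. *If $5\le h\le\infty$, there is exactly one exact tuning. It satisfies*
$$\|\boldsymbol\lambda\|_2\asymp\varepsilon^{\min(g-2,\,h-4)},\qquad\rho(\mathbf L)=\mathcal O(\varepsilon).$$
2. *Let $h=4$. If $\|\mathbf x\|_\infty<1$, there is exactly one exact tuning, and*
$$\lambda_i\to-\frac{x_i}{1+x_i},\qquad \rho(\mathbf L)\to\|\mathbf x\|_\infty>0 .$$
*If $\|\mathbf x\|_\infty>1$, there is none, and $\mathrm{Err}(\varepsilon)\asymp\varepsilon^4$. On every graph with $h=4$, each inequality holds on a nonempty open set of $\mathbf R$, and $\|\mathbf x\|_\infty=1$ only on a null set.*
3. *If $h=3$, there is no exact tuning, and $\mathrm{Err}(\varepsilon)=\varepsilon^3\|\mathbf P\mathbf c_3\|_2+\mathcal O(\varepsilon^4)$.*

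Part 1 includes all graphs of girth at least five. It also includes all graphs with $m(G)=p$, however many short cycles they contain. Among these are the complete graphs, the regular graphs and the graphs with a perfect matching. Uniqueness and non-existence refer to all convergent tunings, including those far from zero.

### 5.2 A condition free of the dimension

The range of $\varepsilon$ in Theorem 1 depends on $\mathbf R$. When there is no kernel we can give an explicit range. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Theorem 2** *Let $r=\|\mathbf I-\mathbf S\|_\infty$ and $\mathbf W_S=(\mathbf I-\mathbf S)\circ(\mathbf I-\mathbf S)$. If $\mathbf W_S$ is invertible and $\beta=r^3\|\mathbf W_S^{-1}\|_\infty\le1/5$, then $\mathbf S$ has an exact tuning with $\|\boldsymbol\lambda\|_\infty\le5\beta$ and $\rho(\mathbf L)<5\beta$.*

For example, suppose that the degrees are at most $\Delta$, that a perfect matching carries couplings $\pm a$, and that the squares of the other couplings at each node sum to at most $a^2/2$. Then $\beta\le2\Delta^3a$, whatever the number of nodes.

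### 5.3 Couplings of arbitrary strength

The next result shows that exactness on loopy graphs extends beyond weak couplings, but never to all precision matrices. All matrices in it have unit diagonal.

**Theorem 3**

1. *Every positive definite matrix with graph $G$ is tunable if and only if $G$ is a forest. If $G$ has a cycle, there are untunable matrices with graph $G$ arbitrarily close to $\mathbf I$.*
2. *Let $T$ be a tree on $p\ge2$ nodes. For almost every positive definite $\mathbf S_0$ with graph $T$, all symmetric matrices sufficiently close to $\mathbf S_0$ are tunable, whatever their graph.*
3. *Let $G$ be connected with more edges than nodes. Let $\mathbf R$ be positive on the edges, with $\rho(\mathbf R)=1$. Then $\mathbf I-\varepsilon\mathbf R$ is not tunable for $\varepsilon<1$ sufficiently close to $1$.*

By part 1, the range of $\varepsilon$ in part 1 of Theorem 1 cannot be made uniform over all $\mathbf R$ of a given norm.

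### 5.4 One parameter versus many

For large graphs it is therefore natural to ask how much of the error can be removed at a coupling strength independent of $p$. Set

$$
e(\boldsymbol\lambda)=\frac{\|\mathbf q(\boldsymbol\lambda)-\mathbf q^*\|_2^2}{p\,\varepsilon^{2g}} .
$$

The mean Kullback–Leibler distance between the posteriors and the marginals is $\tfrac14\varepsilon^{2g}e(\boldsymbol\lambda)(1+\mathcal O(\varepsilon^2))$.

**Theorem 4** *Let $G$ have degrees at most $\Delta$, girth $g<\infty$ and $n_g$ cycles of length $g$. Let the edge weights of $\mathbf R$ be independent and uniform on $[-1,1]$, and put $K=4g\Delta^{g-1}$. As $\varepsilon\to0$,*

$$
\begin{aligned}
\mathbb E\,e(\mathbf 0)&=4g\,3^{-g}\,n_g/p+o(1),\\
\mathbb E\inf_{\lambda_1=\dots=\lambda_p}e(\boldsymbol\lambda)&\ge\mathbb E\,e(\mathbf 0)-K/p-o(1),\\
\mathbb E\inf_{\boldsymbol\lambda}e(\boldsymbol\lambda)&\le K\,(p-m(G))/p+o(1).
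\end{aligned}
$$

*The infima are over convergent tunings, and the $o(1)$ terms are uniform over all graphs with the given $\Delta$ and $g$.*

On a large square grid $n_g/p$ is close to one and $p-m(G)\le1$. There, as $p\to\infty$ and $\varepsilon\to0$ in any manner, the best common parameter removes a vanishing fraction of the expected error. The best node parameters remove all but a vanishing fraction.

## 6 Concrete examples

**A triangle.** No node is exposed. The exact tuning has $\mathbf u=\mathbf 1+\varepsilon\mathbf W^{-1}\mathbf c_3+\mathcal O(\varepsilon^2)$, which gives

$$
\lambda_1=-\varepsilon\,\frac{R_{23}\,(R_{12}^2+R_{13}^2-R_{23}^2)}{R_{12}R_{13}}+\mathcal O(\varepsilon^2).
$$

Both damping ($\lambda_1>0$) and relaxation ($\lambda_1<0$) can be required.

**Two factors and three observations.** Link nodes $a$ and $b$ to nodes $1,2,3$, with weights $(t,1,1)$ and $(t,2,3)$ respectively, where $0<t\le1$. Then $D=\{1,2,3\}$ and $h=4$. On $D$, the kernel of $\mathbf W$ is spanned by $\boldsymbol\xi=(5/t^2,-8,3)'$, and

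$$
\mathbf w=(2t^4,17,82)',\qquad \mathbf c_4=(10t^2,\,4t^2+12,\,6t^2+12)',\qquad \mathbf x=\frac{5+7t^2}{938}\,\boldsymbol\xi .
$$

For small $\varepsilon$ the model is tunable if $t^2>25/903$ and untunable if $t^2<25/903$. Linking $a$ to $b$ gives $h=3$, and tunability is lost for almost all weights. Deleting node 3 restores it, since the remaining graph has a perfect matching.

**Grids.** A rectangular grid with an even number of nodes has a perfect matching, so $h=\infty$. If both sides are odd and at least three, the corners are exposed and $h=4$.

## 7 Concluding remarks and further research

Node regularization can cancel the feedback in loopy GaBP exactly. At generic weak coupling the only obstacles are triangles and four-cycles through exposed nodes. Without such cycles, the exact tuning is small and the spectral radius remains of order at most $\varepsilon$. With exposed four-cycles, exactness, where it is possible, keeps the spectral radius bounded away from zero.

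We have not characterized the tunable matrices at intermediate coupling strengths, where Theorems 2 and 3 give partial information. It would be useful to have a distributed rule that approximates the exact tuning by measuring the echo. Multivariate nodes with matrix-valued penalties are a further natural case.

## Appendix 1: Proofs

### Preliminary lemmas

**Lemma 1** *A convergent tuning gives $\boldsymbol\mu=\mathbf S^{-1}\boldsymbol b$ and $z_i=q_i\mu_i$. It satisfies $\lambda_i>-1/2$ for all $i$, that is, $\mathbf u\in(0,2)^p$.*

*Proof* The coefficients of the mean recursion converge and $\rho(\mathbf L)<1$, so the recursion tends to the unique fixed point of the limiting map. Take $\boldsymbol\mu=\mathbf S^{-1}\boldsymbol b$ and $V_{ij}=Q_{ij}\mu_j-S_{ij}\mu_i$. Then

$$z_i=b_i+(q_i-1)\mu_i-(b_i-\mu_i)=q_i\mu_i,$$

so $\mu_i$ is reproduced. The updated message is $-(S_{ij}/A_{ij})(A_{ij}\mu_i+S_{ij}\mu_j)=V_{ij}$. Hence this is the fixed point.

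Next put $\tau_{ij}=S_{ij}^2/(A_{ij}A_{ji})$. Since $d_i=A_{ij}(1-\tau_{ij})$, we have $0<\tau_{ij}<1$. For $s\in[-1,1]$ define a symmetric matrix $\mathbf M(s)$, with off-diagonal entries on the edges only, by

$$
M_{ii}(s)=d_i-s\lambda_i+\sum_{j\in\mathcal N_i}\frac{s^2\tau_{ij}d_i}{1-s^2\tau_{ij}},\qquad M_{ij}(s)=\frac{sS_{ij}(1-\tau_{ij})}{1-s^2\tau_{ij}} .
$$

Suppose that $\mathbf M(s)\mathbf y=\mathbf 0$ with $s\ne0$ and $\mathbf y\ne\mathbf 0$, and set

$$
V_{ji}=-\frac{sS_{ij}(1-\tau_{ij})y_j+s^2\tau_{ij}d_iy_i}{1-s^2\tau_{ij}} .
$$

Substitution gives $d_iy_i=s\lambda_iy_i+\sum_jV_{ji}$ and $V_{ij}=-s(S_{ij}/A_{ij})(d_iy_i-V_{ji})$. Thus $(\mathbf V,s\mathbf y)$ is an eigenvector of $\mathbf L$ with eigenvalue $1/s$, which contradicts $\rho(\mathbf L)<1$.

So $\mathbf M(s)$ is nonsingular on $[-1,1]$. As $\mathbf M(0)$ is positive definite, so is $\mathbf M(-1)$. Finally $\tau_{ij}d_i/(1-\tau_{ij})=-Q_{ji}$, and therefore $0<M_{ii}(-1)=1+2\lambda_i$. □

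Write $Q_{ij}=-S_{ij}^2a_{ij}$. The precision recursion becomes

$$
a_{ij}\leftarrow\frac{u_i}{1-u_i\sum_{k\in\mathcal N_i\setminus j}S_{ki}^2a_{ki}}, \tag{2}
$$

started at zero. For its limit put $\sigma_j(\mathbf u)=\sum_{i\in\mathcal N_j}S_{ij}^2a_{ij}=1-q_j$, and put $\sigma_j^*=1-q_j^*$. Let $\mathbf S_{-j}$ be $\mathbf S$ without row and column $j$, and let $\mathbf s_j$ be column $j$ without its diagonal entry. The Schur complement formula gives

$$
\sigma_j^*=\mathbf s_j'\mathbf S_{-j}^{-1}\mathbf s_j. \tag{3}
$$

**Lemma 2** *Let $r=\|\mathbf I-\mathbf S\|_\infty$, $8B^2r^2\le1$ and $\|\mathbf u\|_\infty\le B$. Then (2) converges, and*

$$
|a_{ij}-u_i|\le\frac{B^3r^2}{(1-2B^2r^2)^2}. \tag{4}
$$

*This also holds for complex $\mathbf u$ and $\mathbf S$, and the limit is analytic in the interior of this region. For real $\mathbf S$ and positive $\mathbf u$, all $A_{ij}$ and $d_i$ are positive and*

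$$
\rho(\mathbf L)\le\frac{\|\mathbf 1-\mathbf u\|_\infty+Br}{1-2B^2r^2}. \tag{5}
$$

*If $\mathbf S\to\mathbf I$ and $\mathbf u\to\mathbf u^0$, then $\rho(\mathbf L)\to\|\mathbf 1-\mathbf u^0\|_\infty$.*

*Proof* On the set $\max|a_{ij}|\le2B$, the denominators in (2) have modulus at least $1-2B^2r^2\ge3/4$. So (2) maps this set into itself, with Lipschitz constant at most $(4B/3)^2r^2\le2/9$. The iterates converge uniformly, which gives analyticity. Inequality (4) follows from

$$a_{ij}-u_i=u_ia_{ij}\sum_{k\in\mathcal N_i\setminus j}S_{ki}^2a_{ki},\qquad |a_{ij}|\le \frac{B}{1-2B^2r^2}.$$

Positivity follows from $A_{ij}=1/a_{ij}$ and $d_i=(1-u_i\sigma_i)/u_i$.

In the coordinates $v_{ij}=-V_{ij}/S_{ij}$, the matrix $\mathbf L$ acts by

$$
v_{ij}\leftarrow\frac{(1-u_i)\mu_i-u_i\sum_{k\in\mathcal N_i\setminus j}S_{ki}v_{ki}}{1-u_i\sum_{k\in\mathcal N_i\setminus j}S_{ki}^2a_{ki}}, \tag{6}
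$$

and it updates $\mu_i$ by the same expression with both sums over $\mathcal N_i$. Taking row sums gives (5). In the stated limit, the map replaces both $v_{ij}$ and $\mu_i$ by $(1-u_i^0)\mu_i$. Its spectral radius is then $\|\mathbf 1-\mathbf u^0\|_\infty$, and the spectral radius is continuous. □

### Proof of Theorem 1

We use Lemma 2 with $B=3$. Let $\boldsymbol\eta=\mathbf q(\mathbf 0)-\mathbf q^*$ be the error of ordinary GaBP, so that

$$
\mathbf q^*-\mathbf q(\boldsymbol\lambda)=\boldsymbol\sigma(\mathbf u)-\boldsymbol\sigma(\mathbf 1)-\boldsymbol\eta. \tag{7}
$$

**Lemma 3** *We have $\boldsymbol\eta=\varepsilon^g\mathbf c_g+\varepsilon^{g+1}\mathbf c_{g+1}+\mathcal O(\varepsilon^{g+2})$ entrywise, with a constant depending only on $g$ and a bound for $\|\mathbf R\|_\infty$.*

*Proof* By the results quoted in Sect. 2, $1/q_i^*-1/q_i(\mathbf 0)$ is the total weight of the closed walks at $i$ that do not reduce to the trivial walk. Such a walk reduces, two steps at a time, to a nonempty closed walk without backtracking, which has length at least $g$. So a contributing walk of length at most $g+1$ has no backtracking steps.

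If this walk returned to $i$ early, its length would be at least $2g$. If it repeated another node, its length would be at least $g+2$. It is therefore a cycle through $i$, traversed in one of two directions. The walks of length $\ell$ have total absolute weight at most $(\varepsilon\|\mathbf R\|_\infty)^\ell$, which bounds the remainder. Multiplying by $q_i^*q_i(\mathbf 0)=1+\mathcal O(\varepsilon^2)$ completes the proof. □

**Lemma 4** *Let $\mathbf R$ be nondegenerate. Then $\operatorname{rank}\mathbf W=m(G)$, and $i\in D$ if and only if $\xi_i\ne0$ for some $\boldsymbol\xi\in\ker\mathbf W$. No two nodes of $D$ are adjacent.*

*Proof* The principal minor on a set $U$ is a sum over the covers of $U$ by disjoint edges and cycles. Distinct covers give distinct monomials with nonzero coefficients. So the minor is a nonzero polynomial exactly when $U$ has such a cover. The rank of a symmetric matrix is the largest order of a nonzero principal minor. Hence $\operatorname{rank}\mathbf W=m(G)$ and $\operatorname{rank}\mathbf W_{-i}=m(G-i)$. Moreover, no symmetric matrix supported on the edges of $G$ has rank above $m(G)$.

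By symmetry, deleting row and column $i$ preserves the rank exactly when column $i$ is a combination of the other columns. This proves the description of $D$.

Suppose that $i,j\in D$ are adjacent, and choose a unit vector $\boldsymbol\xi\in\ker\mathbf W$ with $\xi_i\xi_j\neq0$. Add $t$ to $W_{ij}$ and $W_{ji}$, and compress the result to the span of $\boldsymbol\xi$ and the range of $\mathbf W$. The determinant is $2t\xi_i\xi_j\chi+\mathcal O(t^2)$, where $\chi$ is the product of the nonzero eigenvalues of $\mathbf W$. For small $t\ne0$ the rank exceeds $m(G)$, a contradiction. □

The nondegenerate $\mathbf R$ form an open set of full measure. On this set the characteristic polynomial of $\mathbf W$ is $s^{p-m(G)}f(s)$ with $f(0)\ne0$, and $\mathbf P=f(\mathbf W)/f(0)$. Thus $\mathbf P$ and $\mathbf x$ are continuous rational functions of $\mathbf R$ there.

**Lemma 5** *If an exposed node lies on a cycle of length $k$, then $\mathbf P\mathbf c_k\ne\mathbf 0$ for almost every $\mathbf R$. If $k=4$, then $\mathbf x(\mathbf R)$ is unbounded.*

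*Proof* Let $i$ be such a node, and fix a nondegenerate $\mathbf R$. Let $\boldsymbol\xi\in\ker\mathbf W$ be the vector with

$$\sum_jw_j\xi_jy_j=y_i\quad\text{for all }\mathbf y\in\ker\mathbf W.$$

By Lemma 4, $\boldsymbol\xi\neq\mathbf 0$, and so $\xi_i=\sum_jw_j\xi_j^2>0$.

Let $\mathbf R^t$ be obtained by multiplying the weights at $i$ by $t>0$. It is nondegenerate, and its matrix of squares is $\mathbf{TWT}$, where $\mathbf T$ is the identity with entry $(i,i)$ replaced by $t^2$. The kernel of this matrix is $\mathbf T^{-1}\ker\mathbf W$. A cycle through $i$ has two edges at $i$, so as $t\to0$,

$$
\gamma(t):=(\mathbf T^{-1}\boldsymbol\xi)'\mathbf c_k(\mathbf R^t)\longrightarrow2\xi_i\sum_{C\ni i}R_C+2\sum_{C\not\ni i}R_C\sum_{j\in C}\xi_j,
$$

where $C$ runs over the $k$-cycles.

Changing the signs of the edge weights leaves $\boldsymbol\xi$ unchanged, and the $R_C$ are linearly independent functions of these signs. We can therefore choose the signs so that the limit is nonzero. Then the rational function $\mathbf P\mathbf c_k$ is nonzero at $\mathbf R^t$ for small $t$, and hence almost everywhere.

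For $k=4$ put $\mathbf y=\mathbf T\mathbf x(\mathbf R^t)\in\ker\mathbf W$. The scaling multiplies $w_i$ by $t^4$. It leaves $w_j$ unchanged for the other $j\in D$, since these are not adjacent to $i$. Taking the inner product of (1) for $\mathbf R^t$ with $\mathbf T^{-1}\boldsymbol\xi$ gives $\sum_jw_j\xi_jy_j=-\gamma(t)$. So $x_i(\mathbf R^t)=-\gamma(t)/t^2$, which is unbounded. □

Since $\mathbf c_g$ is a nonzero polynomial in $\mathbf R$, it follows that almost every $\mathbf R$ is generic. The next lemma is a Lyapunov–Schmidt reduction. It does not require $G$ to have a cycle.

**Lemma 6** *Let $\mathbf R$ be nondegenerate and $\mathbf N_\varepsilon=\varepsilon^{-2}(\mathbf I-\mathbf P)+\varepsilon^{-4}\mathbf P$. For $\|\mathbf u\|_\infty<3$, the map*

$$\boldsymbol\Psi(\mathbf u,\varepsilon)=\mathbf N_\varepsilon\big(\boldsymbol\sigma(\mathbf u)-\boldsymbol\sigma(\mathbf 1)\big)$$

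*extends analytically to $\varepsilon=0$, where it is a polynomial in $\mathbf u$. The equation $\boldsymbol\Psi(\mathbf u,0)=\mathbf P\mathbf c_4$ has the single solution $\mathbf u=\mathbf 1+\mathbf x$ in $\mathbb R^p$, and the Jacobian in $\mathbf u$ is invertible there.*

*Proof* From (2), $a_{ij}=u_i+\varepsilon^2u_i^2\big((\mathbf{Wu})_i-W_{ij}u_j\big)+\mathcal O(\varepsilon^4)$. Therefore

$$
\boldsymbol\sigma(\mathbf u)=\varepsilon^2\mathbf W\big(\mathbf u+\varepsilon^2\,\mathbf u\circ\mathbf u\circ\mathbf{Wu}\big)-\varepsilon^4\mathbf H(\mathbf u)+\mathcal O(\varepsilon^6),\qquad H_j(\mathbf u)=u_j\sum_iW_{ij}^2u_i^2. \tag{8}
$$

As $\mathbf{PW}=\mathbf 0$, the extension exists, and

$$
\boldsymbol\Psi(\mathbf u,0)=\mathbf W(\mathbf u-\mathbf 1)-\mathbf P\big(\mathbf H(\mathbf u)-\mathbf H(\mathbf 1)\big).
$$

The two terms are orthogonal. So a solution has $\mathbf u-\mathbf 1\in\ker\mathbf W$, and any null vector of the Jacobian lies in $\ker\mathbf W$.

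Let $\mathbf y\in\ker\mathbf W$ and $j\in D$. By Lemma 4, $\mathbf y$ vanishes at the neighbours of $j$, so $H_j(\mathbf 1+\mathbf y)-H_j(\mathbf 1)=w_jy_j$. The columns of $\mathbf P$ outside $D$ are zero. Hence

$$\boldsymbol\Psi(\mathbf 1+\mathbf y,0)=-\mathbf P(\mathbf w\circ\mathbf y).$$

This is an invertible linear map of $\ker\mathbf W$, and both claims follow from (1). □

We now prove the three parts. By (7), a convergent tuning is exact if and only if $\boldsymbol\Psi(\mathbf u,\varepsilon)=\mathbf N_\varepsilon\boldsymbol\eta$. For $k<h$ the vector $\mathbf c_k$ vanishes on $D$, so $\mathbf P\mathbf c_k=\mathbf 0$.

*Part 3.* For every convergent tuning, Lemmas 1 and 3 together with (7) and (8) give

$$\mathbf P(\mathbf q-\mathbf q^*)=\varepsilon^3\mathbf P\mathbf c_3+\mathcal O(\varepsilon^4),$$

uniformly in the tuning. Conversely, take $\mathbf u=\mathbf 1+\varepsilon\mathbf W^+\mathbf c_3$, where $\mathbf W^+$ is the pseudoinverse. This tuning is convergent by (5), and it has $\mathbf q-\mathbf q^*=\varepsilon^3\mathbf P\mathbf c_3+\mathcal O(\varepsilon^4)$. This proves part 3. It also shows that $\mathrm{Err}(\varepsilon)=\mathcal O(\varepsilon^4)$ when $h\ge4$.

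*Existence and uniqueness for $h\ge4$.* By Lemma 3, $\mathbf N_\varepsilon\boldsymbol\eta$ is analytic at $\varepsilon=0$, with value $\mathbf P\mathbf c_4$. Suppose that $\|\mathbf x\|_\infty<1$. This includes the case $h\ge5$, where $\mathbf x=\mathbf 0$. The implicit function theorem gives a locally unique solution $\mathbf u(\varepsilon)\to\mathbf 1+\mathbf x\in(0,2)^p$. By Lemma 2, $\rho(\mathbf L)\to\|\mathbf x\|_\infty$, so this tuning is convergent and exact.

Any exact tunings along a sequence $\varepsilon\to0$ have $\mathbf u\in[0,2]^p$ by Lemma 1. By Lemma 6 their only limit point is $\mathbf 1+\mathbf x$. They therefore coincide eventually with $\mathbf u(\varepsilon)$, which proves uniqueness.

*The rest of part 1.* We have $\boldsymbol\Psi(\mathbf 1,\varepsilon)=\mathbf 0$, and the Jacobian at $(\mathbf 1,0)$ is invertible. Hence

$$\|\boldsymbol\lambda\|_2\asymp\|\mathbf u(\varepsilon)-\mathbf 1\|_2\asymp\|\mathbf N_\varepsilon\boldsymbol\eta\|_2.$$

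If $h\ge g+2$, then $\mathbf P\boldsymbol\eta=\mathcal O(\varepsilon^{g+2})$ and $(\mathbf I-\mathbf P)\mathbf c_g=\mathbf c_g\ne\mathbf 0$, so the order is $\varepsilon^{g-2}$. If $h\le g+1$, then $\mathbf P\boldsymbol\eta=\varepsilon^h\mathbf P\mathbf c_h+\mathcal O(\varepsilon^{h+1})$, so the order is $\varepsilon^{h-4}$. In both cases (5) gives $\rho(\mathbf L)=\mathcal O(\varepsilon)$.

*The rest of part 2.* Here $\mathbf P\mathbf c_4\neq\mathbf 0$, so $\mathbf x\ne\mathbf 0$. If $\|\mathbf x\|_\infty>1$, then $\mathbf 1+\mathbf x\notin[0,2]^p$. By compactness, $\|\boldsymbol\Psi(\mathbf u,\varepsilon)-\mathbf N_\varepsilon\boldsymbol\eta\|_2$ is bounded away from zero on this cube for small $\varepsilon$. By (7) it is at most $\varepsilon^{-4}\|\mathbf q-\mathbf q^*\|_2$. Thus $\mathrm{Err}(\varepsilon)\asymp\varepsilon^4$.

Lemma 5 provides an $\mathbf R$ with $\|\mathbf x\|_\infty>1$. For the other inequality, take a nondegenerate $\mathbf R$ with weights in $[1,2]$ on a spanning tree of each component, and in $(0,\delta)$ elsewhere. Then $w_j\ge1$ and $\mathbf c_4=\mathcal O(\delta)$. Equation (1) gives $\sum_jw_jx_j^2=-\mathbf x'\mathbf c_4$, so $\|\mathbf x\|_2\le\|\mathbf c_4\|_2<1$ for small $\delta$.

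Both inequalities persist on open sets. None of the rational functions $x_j$ is identically $1$ or $-1$, so $\|\mathbf x\|_\infty=1$ only on a null set. □

### Proof of Theorem 2

Since $\|\mathbf W_S\|_\infty\le r^2$, we have $r\le\beta\le1/5$. Expanding (3) in a Neumann series gives

$$\|\boldsymbol\sigma^*-\mathbf W_S\mathbf 1\|_\infty\le \frac{r^3}{1-r}\le1.25\,r^3.$$

Lemma 2 applies with $B=3/2$, and $1-2B^2r^2\ge0.82$. For $\|\mathbf u\|_\infty\le3/2$, inequality (4) gives

$$\|\boldsymbol\sigma(\mathbf u)-\mathbf W_S\mathbf u\|_\infty\le5.1\,r^4\le1.25\,r^3.$$

It follows that the continuous map $\mathbf u\mapsto\mathbf u+\mathbf W_S^{-1}(\boldsymbol\sigma^*-\boldsymbol\sigma(\mathbf u))$ sends the cube $\|\mathbf u-\mathbf 1\|_\infty\le2.5\beta$ into itself. Brouwer's theorem gives a point of this cube with $\boldsymbol\sigma(\mathbf u)=\boldsymbol\sigma^*$. There $u_i\ge1/2$, so $|\lambda_i|\le5\beta$. By (5), $\rho(\mathbf L)\le4\beta/0.82<5\beta\le1$. □

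### Proof of Theorem 3

*Part 1.* On a forest, $\boldsymbol\lambda=\mathbf 0$ is exact. Otherwise choose a cycle and a node $k$ on it. The other nodes of the cycle form a path $\Gamma$ with distinct ends $i$ and $j$. Take nondegenerate weights $\mathbf R$ on $\Gamma$, and let $\boldsymbol\sigma^\Gamma$ refer to the model $\mathbf I-\varepsilon\mathbf R$ on $\Gamma$ alone. Fix $\varepsilon$ small. By Lemma 6 and the uniqueness argument above, $\mathbf u=\mathbf 1$ is then the only solution of $\boldsymbol\sigma^\Gamma(\mathbf u)=\boldsymbol\sigma^\Gamma(\mathbf 1)$ with entries in $[0,2]$.

Let $\boldsymbol\Sigma$ be the covariance matrix of this path model. Its entry $\Sigma_{ij}$ is nonzero, being the product of the couplings along $\Gamma$ divided by the determinant, up to sign.

Extend the model to $G$ by giving the edges $ki$ and $kj$ the entry $\delta$, and all remaining edges the entry $\delta^2$. Suppose that exact tunings exist along a sequence $\delta\to0$. By Lemma 1 we may assume that their vectors $\mathbf u$ converge in $[0,2]^p$. By Lemma 2 and the exactness of GaBP on $\Gamma$, the limit satisfies $\boldsymbol\sigma^\Gamma(\mathbf u)=\boldsymbol\sigma^\Gamma(\mathbf 1)$. So it equals one on $\Gamma$.

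Now (2) gives $a_{ik}\to\Sigma_{ii}$ and $a_{jk}\to\Sigma_{jj}$. Using (3) for the true value,

$$
\delta^{-2}\sigma_k\to\Sigma_{ii}+\Sigma_{jj},\qquad\delta^{-2}\sigma_k^*\to\Sigma_{ii}+\Sigma_{jj}+2\Sigma_{ij}.
$$

This contradicts exactness at $k$. Both $\varepsilon$ and $\delta$ can be taken arbitrarily small.

*Part 2.* Run (2) and (6) on all ordered pairs of distinct nodes. Pairs with $S_{ij}=0$ influence no other variable and add only zero eigenvalues to $\mathbf L$.

At $(\mathbf S,\mathbf u)=(\mathbf S_0,\mathbf 1)$, recursion (2) becomes stationary after finitely many steps. Its denominators, and the $d_i$, are Schur complements in principal submatrices of $\mathbf S_0$, so they are positive. Both its derivative and $\mathbf L$ are nilpotent, since walks without backtracking in $T$ have bounded length.

In a suitable norm, (2) therefore contracts a neighbourhood of this fixed point into itself, uniformly for nearby $(\mathbf S,\mathbf u)$. By continuity, the iterates from zero enter that neighbourhood. Hence all nearby tunings are convergent, and $\boldsymbol\sigma$ is analytic in $(\mathbf S,\mathbf u)$ near $(\mathbf S_0,\mathbf 1)$.

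The determinant of $\partial\boldsymbol\sigma/\partial\mathbf u$ at $\mathbf u=\mathbf 1$ is thus analytic on the convex set of positive definite unit-diagonal matrices supported on $T$. By Lemma 6 it is nonzero for weak nondegenerate couplings, so it is nonzero almost everywhere. Since $\boldsymbol\sigma(\mathbf 1)=\boldsymbol\sigma^*$ at $\mathbf S_0$, the implicit function theorem completes the proof.

*Part 3.* The argument reflects the spectral gap between such a graph and its universal cover (Sy and Sunada 1992; see Watanabe 2026), but we give it directly.

Let $\boldsymbol\phi$ be the positive unit vector with $\mathbf R\boldsymbol\phi=\boldsymbol\phi$. Let $\alpha<1$ be the number of nodes divided by the number of edges. Choose real numbers $y_{ij}$ on the directed edges with

$$y_{ij}+y_{ji}=\alpha,\qquad\sum_{i\in\mathcal N_j}y_{ij}=1.$$

They exist because $y_{ij}-\alpha/2$ is required to be a flow on a connected graph whose prescribed net inflows, $1-\alpha|\mathcal N_j|/2$, sum to zero.

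Put $Y_{ij}=(\phi_iR_{ij}\phi_j-sy_{ij})/\phi_j^2$. Then $\sum_iY_{ij}=1-s/\phi_j^2$, and

$$
Y_{ij}\Big(1-\sum_{k\in\mathcal N_i\setminus j}Y_{ki}\Big)=R_{ij}^2+s(1-\alpha)\frac{R_{ij}}{\phi_i\phi_j}+\mathcal O(s^2).
$$

We can therefore fix $s>0$, and then $\theta>0$, such that on every directed edge

$$Y_{ij}>0,\qquad Y_{ij}\Big(1-\theta-\sum_{k\in\mathcal N_i\setminus j}Y_{ki}\Big)\ge R_{ij}^2.$$

If $\varepsilon<1$ and all $\lambda_i\ge-\theta$, induction gives $0\le-Q_{ij}^{(n)}\le Y_{ij}$. Hence $q_i\ge s/\phi_i^2$.

On the other hand, $q_i^*\le(1-\varepsilon)/\phi_i^2$. An exact tuning has $\lambda_i=d_i-q_i^*>-q_i^*$, which exceeds $-\theta$ for $\varepsilon$ near one. It would follow that $s\le1-\varepsilon$, which is false for $\varepsilon$ near one. □

### Proof of Theorem 4

Constants depend only on $\Delta$ and $g$ unless indicated. Write $\mathbf c=\mathbf c_g$, and let $\mathbf 1_C$ be the indicator vector of the nodes of a $g$-cycle $C$. Given $\mathbf W$, the signs of the edge weights are independent and uniform, so

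$$\mathbb E[\mathbf c\mathbf c'\mid\mathbf W]=4\sum_CR_C^2\mathbf 1_C\mathbf 1_C'.$$

A node lies on at most $\Delta^{g-1}$ such cycles. Hence $\|\mathbf c\|_\infty=\mathcal O(1)$, and the row sums of this matrix are at most $K$. For any orthogonal projection $\boldsymbol\Pi$ determined by $\mathbf W$, it follows that

$$
\mathbb E\|\boldsymbol\Pi\mathbf c\|_2^2\le K\,\mathbb E\operatorname{rank}\boldsymbol\Pi. \tag{9}
$$

Taking the trace gives $\mathbb E\|\mathbf c\|_2^2=4g3^{-g}n_g$. With Lemma 3 this proves the first statement.

By Lemma 2, $a_{ij}-u_i$ is analytic and $\mathcal O(\varepsilon^2)$ for $\|\mathbf u\|_\infty<3$. Apply the Schwarz lemma on complex lines through $\mathbf 1$. For $\mathbf u\in[0,2]^p$ this gives

$$
\sigma_j(\mathbf u)-\sigma_j(\mathbf 1)=\varepsilon^2\sum_iW_{ij}\Big(u_i-1+\mathcal O\big(\varepsilon^2\|\mathbf u-\mathbf 1\|_\infty\big)\Big). \tag{10}
$$

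For a convergent common parameter, the vector (10) is therefore zero or makes an angle $\mathcal O(\varepsilon^2)$ with the line through $\mathbf{W1}$. Let $\boldsymbol\Pi$ project onto that line. By (7) and Lemma 3,

$$e(\boldsymbol\lambda)\ge p^{-1}\big(\|\mathbf c\|_2^2-\|\boldsymbol\Pi\mathbf c\|_2^2\big)-\mathcal O(\varepsilon),$$

and (9) gives the second statement.

For the third statement we first count the small eigenvalues of $\mathbf W$. Almost surely, the product $\chi$ of its nonzero eigenvalues is the sum of its principal minors of order $m(G)$. This is a nonzero polynomial with integer coefficients, of degree at most four in each edge weight.

If $U$ is uniform on $[-1,1]$, then $\mathbb E\log|U-a|\ge\mathbb E\log|U|=-1$ for every complex $a$. Factor $\chi$ in one weight, pass to the leading coefficient, and repeat. As there are at most $\Delta p/2$ edges, this gives $\mathbb E\log|\chi|\ge-2\Delta p$.

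All eigenvalues of $\mathbf W$ lie in $[-\Delta,\Delta]$. For $0<\delta<1$, let $\boldsymbol\Pi_\delta$ be the spectral projection for $[-\delta,\delta]$. Each nonzero eigenvalue in that interval contributes at most $\log\delta$ to $\log|\chi|$, and every other at most $\log\Delta$. Hence

$$
\mathbb E\operatorname{rank}\boldsymbol\Pi_\delta\le p-m(G)+p\,\frac{2\Delta+\log\Delta}{\log(1/\delta)}. \tag{11}
$$

Now take the polynomial $f_k(s)=\big(1-(1-s^2/\Delta^2)^k\big)/s$, and set $\mathbf u=\mathbf 1+\varepsilon^{g-2}f_k(\mathbf W)\mathbf c$. Then $\|\mathbf u-\mathbf 1\|_\infty=\mathcal O_k(\varepsilon^{g-2})$, so this tuning is convergent for small $\varepsilon$ by (5). By (7), (10) and Lemma 3, we have entrywise

$$
\mathbf q-\mathbf q^*=\varepsilon^g(\mathbf I-\mathbf W^2/\Delta^2)^k\mathbf c+\mathcal O_k(\varepsilon^{g+1}).
$$

Splitting $\mathbf c$ with $\boldsymbol\Pi_\delta$ and applying (9) and (11) gives

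$$
\mathbb E\,e(\boldsymbol\lambda)\le K\,\frac{p-m(G)}p+\mathcal O\Big(\frac1{\log(1/\delta)}\Big)+\mathcal O\big((1-\delta^2/\Delta^2)^{2k}\big)+\mathcal O_k(\varepsilon).
$$

Choose $\delta$ small, then $k$ large, and then $\varepsilon$ small. None of these choices depends on $G$. □
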